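# A derivative-free projection method with the optimal deterministic complexity exponent for Lipschitz monotone equations on every bounded convex set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of finding a point $x$ in a closed convex set $\mathcal X$ with $\|F(x)\|\le\varepsilon$, where $F$ is monotone and Lipschitz on a whole Hilbert space and has a zero in $\mathcal X$. The cost is the number of evaluations of $F$ made by a deterministic method that knows $\mathcal X$ and the Lipschitz constant and may evaluate $F$ anywhere. To each bounded $\mathcal X$ we attach a geometric quantity $D(\varepsilon)$, a shattering dimension of its caps. For every bounded closed convex $\mathcal X\subset\ell_2$, we prove that the optimal cost has the same upper growth exponent as $D(\varepsilon)$, and that one projection method attains this exponent. Up to logarithmic factors, the cost is $\varepsilon^{-p}$ on the unit ball of $\ell_p$ for $1\le p<2$, but $\varepsilon^{-1}$ for $p=2$. In high dimension, a single linear inequality raises the cost from order $\varepsilon^{-1}$ to order $\varepsilon^{-2}$.

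**Keywords:** Monotone constrained equations, derivative-free method, evaluation complexity, sequential fat-shattering dimension.

## 1 Introduction

Let $\mathcal H$ be $\mathbb R^n$ or $\ell_2$, and let $\mathcal X\subseteq\mathcal H$ be closed and convex. We consider the constrained equation

$$F(x^*)=0,\qquad x^*\in\mathcal X, \tag{1}$$

where $F:\mathcal H\to\mathcal H$ is Lipschitz and monotone, that is, $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$. An *$\varepsilon$-solution* is a point $x\in\mathcal X$ with $\|F(x)\|\le\varepsilon$.

Most derivative-free methods for (1) descend from the hyperplane projection technique of Solodov and Svaiter [2], which Wang et al. [3] adapted to convex constraints. Many conjugate gradient (CG) directions have since been combined with it; see, for example, [4, 5]. Sun and Tian [1] unified a number of these directions through a Gram–Schmidt step with a free vector. With suitable steps, the usual analysis of such methods gives an $\varepsilon$-solution after $O(\varepsilon^{-2})$ evaluations, whatever the set $\mathcal X$.

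For $\mathcal X=\mathcal H$ this can be improved: the optimal order is $\varepsilon^{-1}$ [6, 7, 8]. The same order is attained for the residual of a variational inequality on any closed convex set [9]. Loginov et al. [10] obtained faster rates for the gap of a variational inequality on an $\ell_1$ ball. These results do not settle (1), because a solution of the variational inequality need not be a zero of $F$. For instance, if $F(x)=(-x_2,x_1)$ and $\mathcal X=\{x_2\ge0\}$, every point $(x_1,0)$ with $x_1\ge 0$ solves the variational inequality, but only the origin solves (1).

This leads to the following question: *for a given set $\mathcal X$, how fast can any derivative-free method solve (1), and which property of $\mathcal X$ decides the answer?*

We answer it at the level of exponents, for deterministic methods and every bounded closed convex $\mathcal X\subset\ell_2$. The deciding quantity $D(\varepsilon)$ is the largest sequential fat-shattering dimension, at margin $\sqrt{\varepsilon t}$, of a cap of $\mathcal X$ of depth $t\ge\varepsilon$. If $N(\mathcal X,\varepsilon)$ is the optimal number of evaluations for 1-Lipschitz mappings, then

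$$\limsup_{\varepsilon\to0}\frac{\ln(1+N(\mathcal X,\varepsilon))}{\ln(1/\varepsilon)}=\limsup_{\varepsilon\to0}\frac{\ln(1+D(\varepsilon))}{\ln(1/\varepsilon)} .$$

We also prove nonasymptotic bounds, valid in $\mathbb R^n$ as well. One consequence concerns the methods of [1]. On a half-space or an orthant of high dimension, no deterministic choice of direction, momentum or anchoring can improve the worst-case order $\varepsilon^{-2}$.

To our knowledge, the reduction of (1) to caps and the matching lower bound are new. The sequential fat-shattering dimension, its covering lemma and the symmetrization argument are due to Rakhlin et al. [11]. The link between shattering and oracle complexity goes back to Srebro and Sridharan [12]. We recall a bound like Lemma 3.2, and the shattering dimension of $\ell_p$ balls, from recent work of Martínez-Rubio, Bullins, Guzmán and Molina on nonsmooth minimization. We have not checked that source, so we prove both facts and claim neither as new.

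Section 2 introduces the geometric notions and the method. Section 3 proves the upper and lower bounds. Section 4 applies them to particular sets, and Section 5 concludes.

## 2 New method

We write $P_S$ for the projection onto a closed convex set $S$. Dividing $F$ and $\varepsilon$ by the Lipschitz constant, we work under the following assumption.

**Assumption 2.1** The mapping $F$ is monotone and 1-Lipschitz on $\mathcal H$, and it has a zero $x^*\in\mathcal X$.

Except in Theorem 4.1, $\mathcal X$ is bounded, with diameter $R>0$. Let $N(\mathcal X,\varepsilon)$ be the least $N$ such that some deterministic method returns an $\varepsilon$-solution after at most $N$ evaluations, for every $F$ satisfying Assumption 2.1. The method knows $\mathcal X$ and $\varepsilon$. As in [1], it may evaluate $F$ outside $\mathcal X$.

The following facts are known.

**Lemma 2.1** Let $G$ be a standard Gaussian vector in $\mathbb R^m$.

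(i) (Minimax theorem.) If the maximum of finitely many affine functions is at least $c$ on a convex set, then some convex combination of them is at least $c$ on that set.

(ii) (Kirszbraun's theorem [13].) A nonexpansive mapping from a subset of a Hilbert space into a Hilbert space has a nonexpansive extension to the whole space.

(iii) (Figiel, Tomczak-Jaegermann and Pisier; see [14, Chapters 2–3].) Let $K\subset\mathbb R^m$ be a symmetric convex body with gauge $\|\cdot\|_K$ and support function $h_K$. There is a positive definite $A$ with $\mathbb E\|AG\|_K=1$ and $\mathbb E\,h_K(A^{-1}G)\le c_0m\ln(m+1)$, where $c_0$ is an absolute constant.

(iv) (McMullen and Vitale; see [15].) For nonempty bounded $V\subset\mathbb R^m$,
$$(2\pi)^{-m/2}\int e^{-\operatorname{dist}(y,V)^2/2}\,dy\le\exp(\mathbb E\,h_V(G)).$$

(v) (Grünbaum's inequality; see [16].) A half-space containing the centroid of a log-concave probability density has mass at least $e^{-1}$.

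A *tree of depth $m$ and margin $s$* in a set $S$ consists of:

- a vector $g_\omega$ with $\|g_\omega\|\le1$ and a number $c_\omega$, for each string $\omega$ of fewer than $m$ signs;
- a *leaf* $u_\omega\in S$, for each $\omega\in\{\pm1\}^m$.

These must satisfy

$$\omega_{j+1}\big(\langle g_{\omega|j},u_\omega\rangle-c_{\omega|j}\big)\ge s,\qquad 0\le j<m,$$

where $\omega|j$ consists of the first $j$ signs. The largest such depth is the *sequential fat-shattering dimension* $\operatorname{fat}(S,s)$. We set $\operatorname{fat}(\emptyset,s)=-1$. If $S$ contains an $m$-dimensional cube of side $2s$, then $\operatorname{fat}(S,s)\ge m$.

For a unit vector $e$ and $t>0$, define the *cap* and the *inner set*

$$\mathcal C(e,t)=\Big\{x\in\mathcal X:\langle e,x\rangle\le\inf_{u\in\mathcal X}\langle e,u\rangle+t\Big\},\qquad \mathcal X_t=\{x: x+y\in\mathcal X\text{ whenever }\|y\|\le t\}.$$

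Both are closed and convex. Our geometric quantities are

$$D(\varepsilon)=\sup_{t\ge\varepsilon,\ \|e\|=1}\operatorname{fat}\big(\mathcal C(e,t),\sqrt{\varepsilon t}\big),\qquad D^*(\varepsilon)=\sup_{\varepsilon\le\eta\le R}\frac{\eta}{\varepsilon}\,\big(1+D(\eta)\big). \tag{2}$$

A *predictor* is a rule that outputs a number after reading vectors $g_1,\dots,g_k$, for each $k$.

**Lemma 2.2** Let $S\subseteq\mathcal X$ be nonempty, with diameter at most $\Delta$.

(i) $\operatorname{fat}(S,s)\le\Delta^2/s^2$.

(ii) For $w>0$ and $T\ge1$, there is a family of at most $\big(1+T(2\Delta/w+2)\big)^{\operatorname{fat}(S,w/2)}$ predictors with the following property. For every $u\in S$ and all $g_1,\dots,g_T$ of norm at most one, some member is within $w$ of $\langle g_k,u\rangle$ for all $k\le T$.

(iii) If $S$ is convex and $S\cap\mathcal X_\tau=\emptyset$, then $\operatorname{fat}(S,s)\le1+2\sup_e\operatorname{fat}(\mathcal C(e,2\tau),s)$.

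**Proof** Fix $u_0\in S$.

(i) For a uniformly random $\omega$ in a tree of depth $m$,
$$ms\le\mathbb E\Big\langle\sum_{j<m}\omega_{j+1}g_{\omega|j},\,u_\omega-u_0\Big\rangle\le\Delta\sqrt m .$$

(ii) Given a nonempty $V\subseteq S$ and a vector $g$, divide $V$ into the slices $jw\le\langle g,u-u_0\rangle<(j+1)w$. At most $2\Delta/w+2$ indices can occur. Call a slice *full* if its dimension at margin $w/2$ equals that of $V$. Two full slices whose indices differ by at least two would give a deeper tree in $V$. Hence some number $\pi(V,g)$ is within $w$ of $\langle g,u\rangle$ on all full slices. Put $\pi(\emptyset,g)=0$.

A predictor is specified by a list of at most $\operatorname{fat}(S,w/2)$ pairs (time, slice index). It starts with $V=S$. At a listed time it outputs the middle value of $\langle g_k,\cdot\rangle$ for the listed slice, and replaces $V$ by that slice. At other times it outputs $\pi(V,g_k)$.

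Given $u$, list the successive times at which $\pi$ would err by more than $w$, together with the slices containing $u$. Each such time lowers the dimension of $V$, so the list is short enough. Counting lists proves (ii).

(iii) Take a tree of depth $m$ in $S$. The mean $\bar u$ of its leaves lies in $S$, so some $y\notin\mathcal X$ is within $\tau$ of $\bar u$. Separating $y$ from $\mathcal X$ gives a unit vector $e$ with $\langle e,\bar u\rangle<\inf_{\mathcal X}\langle e,\cdot\rangle+\tau$. By Markov's inequality, at least half of the leaves lie in $\mathcal C(e,2\tau)$.

A collection of leaves of dimension at most $k$ has at most $\sum_{i\le k}\binom mi$ members. This follows by induction on $m$, since its part below one of the two children of the root has dimension at most $k-1$. Thus $k=\operatorname{fat}(\mathcal C(e,2\tau),s)$ satisfies $\sum_{i\le k}\binom mi\ge2^{m-1}$, which forces $m\le2k+1$. ∎

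The method selects its evaluation points through a *cutting game* $\Gamma(S,s)$ on a nonempty closed convex set $S\subseteq\mathcal X$. In round $k$ the player names $x_k\in\mathcal H$ and receives a unit vector $g_k$. A point $u\in S$ *survives* as long as $\langle g_i,x_i-u\rangle\ge s$ in every round. Let $M(S,s)$ be the least number of rounds in which the player can guarantee that no point survives.

The strategy $x_1\in S$, $x_{k+1}=P_S[x_k-sg_k]$ lowers the squared distance to each survivor by at least $s^2$ per round. Therefore

$$M(S,s)\le1+R^2/s^2. \tag{3}$$

**Algorithm 2.1: Layered derivative-free projection method**

**Step 0.** Given $0<\varepsilon\le R/2$, put $\delta=\varepsilon/7$, $S=\mathcal X$ and $Z=\emptyset$. Let $t$ be the least number of the form $2^j\delta$ that is at least $R$.

**Step 1.** If $t=\delta$, go to Step 5. Otherwise, if $\mathcal X_t=\emptyset$, halve $t$ and repeat Step 1.

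**Step 2.** Play $M(S,\sqrt{\delta t})$ rounds of $\Gamma(S,\sqrt{\del t})$ optimally. When the strategy names $x$, compute

$$z=P_{\mathcal X_t}\big[x-\tfrac12F(x)\big],\qquad g=2(x-z)-F(x)+F(z). \tag{4}$$

Add $z$ to $Z$ and answer $g/\|g\|$, or any unit vector if $g=0$.

**Step 3.** Choose convex weights $(\lambda_z)_{z\in Z}$ such that

$$\ell(u):=\sum_{z\in Z}\lambda_z\langle F(z),z-u\rangle\le\delta t\qquad\text{for all }u\in\mathcal X_t. \tag{5}$$

Put $\bar z=\sum\lambda_zz$ and $\bar F=\sum\lambda_zF(z)$. If $\|\bar F\|\ge\delta$, set $S=\{u\in\mathcal X:\ell(u)\ge0\}$, halve $t$ and go to Step 1.

**Step 4.** Put $\mu=2\delta/t$ and $\Phi(w)=F(w)+\mu(w-\bar z)$. Starting from $w=\bar z$, perform $\lceil(4t/\delta)\ln(t/\delta)\rceil$ iterations of

$$w'=w-\tfrac14\Phi(w),\qquad w^+=w-\tfrac14\Phi(w').$$

Return the projection of the last iterate onto $\mathcal X$.

**Step 5.** Play $\Gamma(S,\delta)$ optimally. When the strategy names $x$, use the first applicable rule:

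- (a) If $\operatorname{dist}(x,\mathcal X)\ge\delta$, answer the unit vector along $x-P_{\mathcal X}[x]$.
- (b) If $\|F(x)\|\le6\delta$, return $P_{\mathcal X}[x]$.
- (c) Put $z=x-\frac12F(x)$ and answer $F(z)/\|F(z)\|$.

**Remark 2.1** Rule (c) is the separating hyperplane of [2], formula (4) is Tseng's step [17], and (5) is an accuracy certificate in the sense of [18]. The new element is the use of the layers $\mathcal X_t$. Each layer either produces a ball inside $\mathcal X$ containing an approximate zero, or confines $x^*$ to a convex set near the boundary.

**Remark 2.2** Only evaluations of $F$ are counted. We do not claim that the optimal game strategies can be computed efficiently.

## 3 Complexity analysis

We first show that the method is well defined and correct.

**Lemma 3.1** Under Assumption 2.1, Algorithm 2.1 returns an $\varepsilon$-solution. Every game that it plays has the form $\Gamma(S,\sqrt{\delta t})$ with $\delta\le t\le R$ and $S\cap\mathcal X_{6t}=\emptyset$.

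**Proof** We claim that whenever Step 1 is entered,

$$Z\subseteq\mathcal X_t,\qquad S\cap\mathcal X_{6t}=\emptyset,\qquad S\supseteq\{u\in\mathcal X:\langle F(z),z-u\rangle\ge0\ \ \forall z\in Z\}. \tag{6}$$

By monotonicity, the last set contains $x^*$. Since $\mathcal X_t=\emptyset$ for $t\ge R$, (6) holds initially. It is preserved when an empty layer is skipped.

*Steps 2 and 3.* In (4), write $d=x-z$. Since $\|g-2d\|\le\|d\|$, we have $\langle g,d\rangle\ge\|g\|^2/4$. The projection inequality gives $\langle g-F(z),z-u\rangle\ge0$ for $u\in\mathcal X_t$. Hence any $u\in\mathcal X_t$ with $\langle F(z),z-u\rangle\ge\delta t$ satisfies

$$\langle g,x-u\rangle\ge\tfrac14\|g\|^2+\delta t\ge\sqrt{\delta t}\,\|g\|,$$

and the first inequality forces $g\neq0$.

Suppose that after Step 2 some $u\in\mathcal X_t$ satisfied $\langle F(z),z-u\rangle\ge\delta t$ for all $z\in Z$. By (6) it would belong to $S$, and it would survive the whole game. This is impossible, so the weights in (5) exist by Lemma 2.1(i).

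Let $\|\bar F\|\ge\delta$. If $u\in\mathcal X_{3t}$ and $\ell(u)\ge0$, then $u-2t\bar F/\|\bar F\|$ lies in $\mathcal X_t$, and $\ell\ge2\delta t$ at that point. This contradicts (5). So the new set $S$ misses $\mathcal X_{3t}$, and (6) holds after $t$ is halved.

*Step 4.* Here $\|\bar F\|<\delta$, $\bar z\in\mathcal X_t$ and $\mu\le1$. The mapping $\Phi$ is $\mu$-strongly monotone and 2-Lipschitz, so it has a unique zero $y$. With $r=\|y-\bar z\|$, monotonicity and (5) give

$$\mu r^2=\langle F(y),\bar z-y\rangle\le\ell(y)=\ell(\bar z)-\langle\bar F,y-\bar z\rangle\le\delta t+\delta r .$$

Thus $r\le t$. It follows that $y\in\mathcal X$ and $\|F(y)\|=\mu r\le2\delta$. Since $\|w^+-w'\|\le\frac12\|w-w'\|$,

$$\begin{aligned}\|w^+-y\|^2&=\|w-y\|^2-\|w-w'\|^2+\|w^+-w'\|^2-\tfrac12\langle\Phi(w'),w'-y\rangle\\&\le\|w-y\|^2-\tfrac34\|w-w'\|^2-\tfrac\mu2\|w'-y\|^2\\&\le(1-\mu/4)\|w-y\|^2 .\end{aligned}$$

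The last iterate and its projection are therefore within $\delta$ of $y$. The returned point has residual at most $3\delta$.

*Step 5.* Rule (b) returns a point with residual at most $7\delta$. Under rule (a), $x^*$ survives by the projection inequality. Under rule (c), $\|F(z)-F(x)\|\le\frac12\|F(x)\|$, so $F(z)\ne0$ and

$$\langle F(z),x-x^*\rangle\ge\langle F(z),x-z\rangle\ge\tfrac14\|F(x)\|^2\ge\tfrac16\|F(x)\|\,\|F(z)\|\ge\delta\|F(z)\|.$$

Again $x^*$ survives. Hence rule (b) applies within $M(S,\delta)$ rounds. ∎

The next two lemmas bound the length of the game. The first is used when the complexity exponent is at least one.

**Lemma 3.2** There is an absolute constant $c$ such that, for every nonempty closed convex $S\subseteq\mathcal X$ and $0<s\le R$,

$$M(S,s)\le c\,\ln^2(2R/s)\sup_{s/16\le\alpha\le R}\frac\alpha s\,\big(1+\operatorname{fat}(S,\alpha)\big).$$

**Proof** Put $T=M(S,s)-1$. We may assume $T\ge1$, and $T\le R^2/s^2$ by (3). Represent a round $(x,g)$ by the affine function $\ell(u)=s-\langle g,x-u\rangle$. Survivors satisfy $\ell(u)\le0$.

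Call a position *$k$-alive* if the player cannot guarantee to remove all survivors in $k$ further rounds. The initial position is $T$-alive. At a $(k+1)$-alive position, every $x\in S$ has an answer whose function $\ell_x$ leads to a $k$-alive position. We have $\ell_x(x)=s$ and $\ell_x\le2R$ on $S$.

The weakly open sets $\{\ell_x>s/2\}$ cover the weakly compact set $S$. A finite subcover and Lemma 2.1(i) give a finitely supported distribution on these functions with

$$\mathbb E\,\ell(u)\ge s/2\qquad\text{for all }u\in S. \tag{7}$$

Now generate a random play. In round $k$, draw $a_k$ and $b_k$ independently from the distribution of the current position. A fair coin selects one of them as $\ell_k$, and the other is called $\ell_k'$. Play continues with $\ell_k$.

After $T$ rounds, choose a survivor $U$ as a function of $\ell_1,\dots,\ell_T$. Given these functions, $\ell_k'$ still has the distribution of round $k$. By (7),

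$$\ell_k(U)\le0\ \text{ for all }k,\qquad\mathbb E\sum_{k=1}^T\ell_k'(U)\ge Ts/2. \tag{8}$$

For $\sigma>0$, let $J_\sigma$ count the rounds with $\ell_k'(U)>\sigma$. Let $\mathcal P_\sigma$ be the family from Lemma 2.2(ii) with accuracy $\sigma/2$ and length $2T$. Feed the gradients of $a_1,b_1,a_2,b_2,\dots$ to its members. Adding the known constant terms, each member predicts the values of $a_k$ and $b_k$ before the $k$th coin is tossed.

For a fixed member, call a round *split* if exactly one of its two predictions exceeds $\sigma/2$. The member *wins* that round if the larger prediction belongs to $\ell_k'$. The probability that it has at least $j$ split rounds and wins the first $j$ is at most $2^{-j}$.

Some member is accurate for $U$. By (8), it wins all its split rounds, and it has at least $J_\sigma$ of them. Hence $\mathbb P(J_\sigma\ge j)\le|\mathcal P_\sigma|2^{-j}$. For $\sigma\ge s/4$, this gives

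$$\mathbb EJ_\sigma\le2+\log_2|\mathcal P_\sigma|=O\Big(\big(1+\operatorname{fat}(S,\sigma/4)\big)\ln(2R/s)\Big).$$

Let $\sigma$ run over the numbers $2^js/4<2R$ with $j\ge0$. Then $\sum_k\ell_k'(U)\le Ts/4+\sum_\sigma\sigma J_\sigma$. By (8), $T\le(4/s)\sum_\sigma\sigma\,\mathbb EJ_\sigma$. This sum has $O(\ln(2R/s))$ terms, which proves the lemma. ∎

For exponents below one we use volumes. The halving argument in the next proof is that of Milman and Pisier [19]. The potential is related to the Steiner potential of [20].

**Lemma 3.3** Let $0<b_0<b<1$, and suppose that $\operatorname{fat}(\mathcal X,s)=O(s^{-b_0})$ as $s\to0$. Then $M(\mathcal X,\delta)=O(\delta^{-b}\ln(1/\delta))$ as $\delta\to0$.

**Proof** Constants may depend on $\mathcal X$, $b_0$ and $b$. Translate so that $0\in\mathcal X$, and put $K=\mathcal X-\mathcal X$.

*Volumes.* Apply Lemma 2.2(ii), with $w=m^{-1/b}$, to an orthonormal basis of an $m$-dimensional subspace $E$. It shows that $P_E\mathcal X$ is covered by $e^{O(m)}$ parallel cubes of side $2w$. Hence

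$$\operatorname{vol}_m(P_EK)^{1/m}\le C_1m^{-1/b}\qquad\text{for all }m\ge1\text{ and all such }E. \tag{9}$$

Choose points of $\mathcal X$ successively, each farther than $\delta/2$ from the span of its predecessors. With the origin, $n$ such points form a simplex of volume at least $(\delta/2n)^n$. Since $b<1$, (9) bounds $n$. So $\mathcal X$ lies within $\delta/2$ of a finite-dimensional subspace $E_0$ spanned by points of $\mathcal X$.

*Halving.* Put $k=\lceil\delta^{-b}\rceil+1$. While $m=\dim E_j>k$, apply Lemma 2.1(iii) to $K_j=P_{E_j}K$. Let $E_{j+1}$ be spanned by eigenvectors for the $m'=\lceil m/2\rceil$ largest eigenvalues of $A$, and let $a$ be the smallest of those eigenvalues. Let $G_1$ and $G_2$ be standard Gaussian vectors in $E_{j+1}$ and in $E_j\cap E_{j+1}^\perp$.

The mean of a convex function of a centered Gaussian vector increases with the covariance. Therefore

$$\mathbb E\|aG_1\|_{K_j}\le1,\qquad\mathbb E\,h_K(G_2)\le c_0\,a\,m\ln(m+1).$$

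The vector $aG_1/2$ lies in $K_j$ with probability at least $1/2$, and its density is at most $a^{-m'}$. Thus $\operatorname{vol}_{m'}(K_j\cap E_{j+1})\ge a^{m'}/2$. By (9), $a=O(m^{-1/b})$, so $\mathbb E\,h_K(G_2)=O(m^{1-1/b}\ln m)$.

The process ends with a subspace $E$ of dimension at most $k$. Sum over the geometrically decreasing dimensions. For a standard Gaussian vector $G$ in $E_0\cap E^\perp$, we obtain

$$\mathbb E\,h_K(G)=O(k^{1-1/b}\ln k)=O(\delta k\ln k). \tag{10}$$

*The strategy.* Put $\tau=\delta/4$. For a nonempty compact convex $V\subset E_0$, define

$$f_V(y)=(2\pi\tau^2)^{-\dim E_0/2}\,e^{-\operatorname{dist}(y,V)^2/(2\tau^2)},\qquad W(V)=\int_{E_0}f_V\ \ge1 .$$

The functional $W$ is increasing, and it is multiplicative over orthogonal products. Start with $V=P_{E_0}\mathcal X$. Its projection onto $E$ lies in a cube of side $R$. By Lemma 2.1(iv) and (10),

$$\ln W(V)\le k\ln(1+R/\tau)+\mathbb E\,h_K(G)/\tau=O(k\ln(1/\delta)).$$

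The player names the centroid $x$ of the log-concave function $f_V$. After the answer $g$, replace $V$ by $V'=\{v\in V:\langle g,x-v\rangle\ge2\tau\}$. This set contains the projections of all survivors onto $E_0$.

Suppose $V'\neq\emptyset$, and let $\nu$ be the unit vector along $P_{E_0}g$. On the half-space $\langle\nu,y-x\rangle\le0$, the integral of $f_{V'}$ is at most $(1-e^{-1})W(V)$, by Lemma 2.1(v). On the other half-space, every $v\in V'$ satisfies

$$\|y-v\|^2\ge\|y-2\tau\nu-v\|^2+4\tau^2,$$

so $f_{V'}(y)\le e^{-2}f_{V'}(y-2\tau\nu)$. Hence $W(V')\le(1-e^{-1})W(V)+e^{-2}W(V')$, which gives $W(V')\le\frac34W(V)$. The set is therefore empty after $O(k\ln(1/\delta))$ rounds. ∎

We turn to lower bounds, using a resisting oracle in the sense of [21]. The oracle keeps a reserve $\rho^2$ in all squared distances to the possible solutions. A Gram–Schmidt step renews the reserve after each query. The reserve pays for a component of $F$ that stays away from zero at every feasible query.

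**Lemma 3.4** Let $\mathcal X\subseteq\{x:\langle e,x\rangle\ge0\}$ with $\|e\|=1$. Let $a>0$, $t\ge2a$ and $\rho=\sqrt{8at}$, and let $V_0\subseteq\{u\in\mathcal X:\langle e,u\rangle\le t\}$.

Suppose that a rule answers any successive vectors $p_1,\dots,p_T$ with vectors $g_1,\dots,g_T$ of norm at most one, such that for each $k\le T$,

$$g_k\perp E_k:=\operatorname{span}\{e,p_1,g_1,\dots,p_{k-1},g_{k-1},p_k\},$$
$$V_k:=\{u\in V_0:\langle g_i,u\rangle\ge\rho\ \ \forall i\le k\}\ne\emptyset .$$

Then every deterministic method that makes fewer than $T$ evaluations and returns a point $x\in\mathcal X$ has $\|F(x)\|\ge a$ for some $F$ satisfying Assumption 2.1 with $x^*\in V_0$. Boundedness of $\mathcal X$ is not needed.

**Proof** Treat the returned point as one more query. Write $x=x'+he$ with $x'\perp e$, and put $\varphi(h)=a(1+h/t)$. We answer the query $x_k=x_k'+h_ke$ by

$$F(x_k)=\tfrac12(x_k'-y_k)+\varphi(h_k)e. \tag{11}$$

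The vectors $y_k\perp e$ are chosen so that, for all $i,j\le k$ and $u\in V_k$,

$$\|y_i-y_j\|\le\|x_i'-x_j'\|,\qquad\|y_i-u'\|^2+\rho^2\le\|x_i'-u'\|^2. \tag{12}$$

Assume (12) for $k-1$. Then the assignment $x_i'\mapsto(y_i,0)$ for $i<k$, and $u'\mapsto(u',\rho)$ for $u\in V_{k-1}$, is nonexpansive into $e^\perp\times\mathbb R$. Extend it to $x_k'$ by Lemma 2.1(ii), and project the last coordinate onto $[0,\rho]$. This gives $p_k\perp e$ and $\tau_k\in[0,\rho]$ with

$$\|p_k-y_i\|^2+\tau_k^2\le\|x_k'-x_i'\|^2,\qquad\|p_k-u'\|^2+(\rho-\tau_k)^2\le\|x_k'-u'\|^2 .$$

Give $p_k$ to the rule and put $y_k=p_k+\tau_kg_k$. For $i<k$ we have $p_k-y_i\in E_k$, so

$$\|y_k-y_i\|^2\le\|p_k-y_i\|^2+\tau_k^2 .$$

For $u\in V_k$ we have $\langle g_k,u'-p_k\rangle\ge\rho$, so

$$\|y_k-u'\|^2+\rho^2\le\|p_k-u'\|^2+(\rho-\tau_k)^2 .$$

This proves (12) for $k$.

After the last query, say the $k$th, choose $u=u'+h_ue\in V_k$. Define $Q(u)=u$ and $Q(x_i)=y_i+(h_i-2\varphi(h_i))e$. The function $h-2\varphi(h)$ has slope in $[0,1]$, so $Q$ is nonexpansive on the queries.

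Next, $h=t\varphi(h)/a-t$, $0\le h_u\le t$ and $t\ge2a$. Writing $\varphi=\varphi(h)$, we get for every real $h$

$$\begin{aligned}(h-2\varphi-h_u)^2-(h-h_u)^2&=4\Big(1-\frac ta\Big)\varphi^2+4(t+h_u)\varphi\\&\le-\frac{2t}a\varphi^2+8t|\varphi|\le8at=\rho^2 .\end{aligned}$$

Together with (12), this gives $\|Q(x_i)-u\|\le\|x_i-u\|$. Extend $Q$ nonexpansively to $\mathcal H$. Then $F=(I-Q)/2$ is monotone and 1-Lipschitz, vanishes at $u$, and agrees with (11). The returned point has $h\ge0$, so its residual is at least $\varphi(h)\ge a$. ∎

We can now prove the two main theorems.

**Theorem 3.1** There are absolute constants $c_1>0$ and $0<c_2<1$ with the following property. Let $\mathcal X\subset\mathcal H$ be closed and convex with diameter $R\in(0,\infty)$. Let $0<\varepsilon\le R/2$ and $\Lambda=\log_2(R/\varepsilon)$. Then

$$\left\lfloor\frac{D(64\varepsilon)}{6\Lambda}\right\rfloor\le N(\mathcal X,\varepsilon)\le c_1\Lambda^3D^*(c_2\varepsilon). \tag{13}$$

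The upper bound holds for Algorithm 2.1.

**Proof** *Upper bound.* Consider a game played by the algorithm, with margin $s=\sqrt{\delta t}$. Put $\eta_0=\delta/3072$. For $s/16\le\alpha\le R$, set

$$t'=\max\{12t,\alpha\},\qquad\eta=\alpha^2/t'.$$

Then $\eta\le\alpha\le t'$ and $\sqrt{\eta t'}=\alpha$. By Lemmas 3.1 and 2.2(iii), $\operatorname{fat}(S,\alpha)\le1+2D(\eta)$.

If $t'=\alpha$, then $\eta=\alpha\ge\delta/16$ and $\alpha/s\le\eta/\delta$. If $t'=12t$, then $\eta\ge\eta_0$ and $\alpha/s=\sqrt{12\eta/\delta}$. In both cases $\eta_0\le\eta\le R$ and $\alpha/s\le\eta/\eta_0$.

By Lemma 3.2, the game lasts $O(\Lambda^2D^*(\eta_0))$ rounds. Each round uses at most two evaluations, and there are $O(\Lambda)$ games. Step 4 uses $O(\Lambda R/\varepsilon)$ evaluations, which is covered because $D^*(\eta_0)\ge R/\eta_0$.

*Lower bound.* Put $m=D(64\varepsilon)$ and $T=\lfloor m/(6\Lambda)\rfloor$, and assume $T\ge1$. There is a cap $V_0=\mathcal C(e,t)$ with $t\ge64\varepsilon$ containing a tree of depth $m$ and margin $s=8\sqrt{\varepsilon t}$. Translate so that $\inf_{\mathcal X}\langle e,\cdot\rangle=0$. We construct the rule required by Lemma 3.4 for $a=2\varepsilon$, so that $\rho=s/2$.

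The rule maintains a collection $\mathcal A$ of leaves, initially all $2^m$ of them. In round $k$, an orthonormal basis of $E_k$ is obtained by adding at most two vectors to the previous basis. For each added vector, group the leaves by their coordinate along it, in intervals of length $s/\sqrt{2m}$. Keep the largest group. Since $\dim E_k\le2m$, the projection of $\mathcal A$ onto $E_k$ now has diameter at most $s$.

Suppose $|\mathcal A|\ge2$. Descend from the root, always choosing a child with at least as many members of $\mathcal A$ below it as its sibling. The $m$ discarded siblings account for $|\mathcal A|-1$ leaves. So some node $\omega$ has at least $|\mathcal A|/(2m)$ members below each child.

Put $\tilde g=g_\omega-P_{E_k}g_\omega$. For members $u^+$ and $u^-$ below the two children,

$$\langle\tilde g,u^+-u^-\rangle\ge2s-s=2\rho .$$

Hence either $\langle\tilde g,u^+\rangle\ge\rho$ for all $u^+$, or $\langle-\tilde g,u^-\rangle\ge\rho$ for all $u^-$. Answer $g_k=\pm\tilde g$ accordingly, and keep the corresponding leaves. They belong to $V_k$.

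Let $\kappa=R/s$. By Lemma 2.2(i), $1\le m\le\kappa^2$. One round divides $|\mathcal A|$ by at most

$$2m\big(1+\kappa\sqrt{2m}\big)^2\le12\kappa^6\le2^{6\Lambda}.$$

Since $2^m\ge2^{6\Lambda T}$, at least $2m\geq 2$ leaves remain after the grouping in each of the $T$ rounds. So the rule is well defined. By Lemma 3.4, fewer than $T$ evaluations cannot guarantee a residual below $2\varepsilon$. ∎

**Theorem 3.2** Let $\mathcal X\subset\ell_2$ be bounded, closed and convex, with more than one point. Then

$$\limsup_{\varepsilon\to0}\frac{\ln(1+N(\mathcal X,\varepsilon))}{\ln(1/\varepsilon)}=\beta(\mathcal X):=\limsup_{\varepsilon\to0}\frac{\ln(1+D(\varepsilon))}{\ln(1/\varepsilon)}\in[0,2].$$

Under Assumption 2.1, Algorithm 2.1 uses $O(\varepsilon^{-b})$ evaluations for every $b>\beta(\mathcal X)$.

**Proof** Write $\beta=\beta(\mathcal X)$. Lemma 2.2(i) gives $\beta\le2$, and (13) shows that the left side is at least $\beta$. It remains to prove the claim about the algorithm.

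Suppose $\beta\ge1$ and $b>\beta$. Then $1+D(\eta)=O(\eta^{-b})$ on $(0,R]$, so $D^*(\varepsilon)=O(\varepsilon^{-b})$. Theorem 3.1 gives $O(\varepsilon^{-b}\ln^3(1/\varepsilon))$ evaluations.

Suppose $\beta<1$. If $\mathcal X$ contained a ball of radius $r>0$, then taking $t=R$ in (2) and inscribing a cube in the ball would give $D(\varepsilon)\ge\lfloor r^2/(\varepsilon R)\rfloor$. This contradicts $\beta<1$, so all inner sets are empty.

The algorithm therefore goes directly to Step 5 and uses at most $2M(\mathcal X,\varepsilon/7)$ evaluations. Lemma 2.2(iii) with $\tau=s/2$ gives

$$\operatorname{fat}(\mathcal X,s)\le1+2D(s). \tag{14}$$

By Lemma 3.3, the cost is $O(\varepsilon^{-b}\ln(1/\varepsilon))$ for every $b\in(\beta,1)$.

In both cases $b$ can be arbitrarily close to $\beta$, so the logarithms can be absorbed. ∎

## 4 Results for particular constraint sets

We begin with sets having a flat piece of boundary. Here the bounds match up to constant factors.

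**Theorem 4.1** Let $\mathcal X\subset\mathbb R^n$ be closed and convex, and let $\|e\|=1$. Suppose that

$$\{x:\langle e,x-x_0\rangle=0,\ \|x-x_0\|\le R_0\}\subseteq\mathcal X\subseteq\{x:\langle e,x-x_0\rangle\ge0\}.$$

Consider the mappings satisfying Assumption 2.1 with $\|x^*-x_0\|\le R_0$.

(i) Let $n\ge2N+3$. Every deterministic method that makes $N$ evaluations and returns $x\in\mathcal X$ has, for one of these mappings,

$$\|F(x)\|\ge\frac{R_0}{4\sqrt{N+1}} .$$

(ii) Let $\Theta\ge1$, $0<\alpha\le1/(2\Theta^2)$ and $0<\gamma<2$. Let the directions satisfy $\langle F(x_k),d_k\rangle=-\|F(x_k)\|^2$ and $\|d_k\|\le\Theta\|F(x_k)\|$. Then the iteration

$$z_k=x_k+\alpha d_k,\qquad x_{k+1}=P_{\mathcal X}\Big[x_k-\gamma\frac{\langle F(z_k),x_k-z_k\rangle}{\|F(z_k)\|^2}F(z_k)\Big],$$

stopped if $F(x_k)=0$, satisfies

$$\min_{k<T}\|F(x_k)\|\le\frac{3R_0}{\alpha\sqrt{\gamma(2-\gamma)T}} .$$

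**Proof** (i) Translate $x_0$ to the origin. In Lemma 3.4, take $T=N+1$, $a=R_0/(4\sqrt T)$ and $t=2a$, so that $\rho=R_0/\sqrt T$. Let $V_0$ be the flat piece. Since $\dim E_k\le2T<n$, the rule can answer any unit vector $g_k\perp E_k$. Then $\rho(g_1+\dots+g_k)\in V_k$.

(ii) This is the standard argument. The Lipschitz condition gives $-\langle F(z_k),d_k\rangle\ge\frac12\|F(x_k)\|^2$ and $\|F(z_k)\|\le\frac32\|F(x_k)\|$. By monotonicity and nonexpansiveness of $P_{\mathcal X}$,

$$\begin{aligned}\|x_k-x^*\|^2-\|x_{k+1}-x^*\|^2&\ge\gamma(2-\gamma)\frac{\langle F(z_k),x_k-z_k\rangle^2}{\|F(z_k)\|^2}\\&\ge\frac{\gamma(2-\gamma)\alpha^2}{9}\|F(x_k)\|^2 .\end{aligned}$$

Sum over $k<T$. ∎

**Remark 4.1** Theorem 4.1 covers half-spaces, and it covers $\mathbb R^n_+$ with $x_0=(0,R_0,\dots,R_0)$. In the notation of [1], take $r=0$, $\sigma\le1$ and $\beta\le1/(2(1+2C)^2)$. The first trial step of the line search is then accepted, and (ii) applies with $\Theta=1+2C$. All these members of the class of [1] thus have the optimal dimension-free order on such sets, whatever admissible free vector they use.

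Next we consider curved sets. For $1\le p<2\le q<\infty$, put

$$B_p=\Big\{x\in\ell_2:\sum_i|x_i|^p\le1\Big\},\qquad Q_q=\Big\{x\in\ell_2:|x_1|^q+\Big(\sum_{i\ge2}x_i^2\Big)^{q/2}\le1\Big\}.$$

The set $B_1$ is the constraint of the LASSO problem, and $Q_2$ is the Euclidean ball.

**Theorem 4.2** For fixed $p$ and $q$, as $\varepsilon\to0$ and up to powers of $\ln(1/\varepsilon)$:

(i) $N(B_p,\varepsilon)$ has order $\varepsilon^{-p}$;

(ii) $N(Q_q,\varepsilon)$ has order $\varepsilon^{-(2-2/q)}$.

**Proof** Both exponents are at least one. By (13), it suffices to establish these orders for $D(\varepsilon)$.

(i) The set $B_p$ contains a cube of side $2s$ and dimension $\lfloor s^{-p}\rfloor$. It has empty interior in $\ell_2$, so (14) holds. Hence

$$\tfrac12\big(\lfloor s^{-p}\rfloor-1\big)\le D(s)\le\operatorname{fat}(B_p,s).$$

Take a tree of depth $m$ and margin $s\le1$ in $B_p$. We bound $m$ by giving each path $\omega$ a short description. Put $k=\lceil s^{-p}\rceil$ and $\theta=s/(2k)$. Write $u_\omega=v+w$, where $v$ retains the coordinates of modulus greater than $s$. Then $v$ has at most $k$ nonzero coordinates, and $\|w\|^2\le s^{2-p}$.

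Call coordinate $i$ *visible* at a node with vector $g$ if $|g_i|\ge\theta$. At most $\theta^{-2}$ coordinates are visible at a node. For each nonzero coordinate of $v$ that becomes visible along the path, record:

- the first level at which it is visible;
- its position among the visible coordinates at that level;
- its value, rounded toward zero to a multiple of $\theta$.

At every node $(g,c)$ of the path, the records and the preceding signs determine $\langle g,v\rangle$ to within $k\theta=s/2$. They therefore determine a number $c'$ with $\omega_{j+1}(\langle g,w\rangle-c')\ge s/2$.

Starting from $\hat w=0$, guess $\omega_{j+1}$ to be the sign of $\langle g,\hat w\rangle-c'$, taking $+1$ in case of a tie. After a wrong guess, add $\frac s2\omega_{j+1}g$ to $\hat w$. This lowers $\|w-\hat w\|^2$ by at least $s^2/4$, so at most $4k$ guesses are wrong.

The records and the levels of the wrong guesses determine $\omega$. Thus

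$$2^m\le\big(1+m\theta^{-2}(2/\theta+1)\big)^k(1+m)^{4k}.$$

Since $m\le4/s^2$, we obtain $m=O(s^{-p}\ln(2/s))$.

(ii) Let $|\cdot|_q$ be the norm with unit ball $Q_q$. It is equivalent to $\|\cdot\|$. Since $Q_q$ contains the Euclidean unit ball, every point $x$ of a cap of depth $t\le1$ has $|x|_q\ge1-t$. For $x,y$ in such a cap, Clarkson's inequality gives

$$\Big|\frac{x-y}2\Big|_q^q\le1-\Big|\frac{x+y}2\Big|_q^q\le1-(1-t)^q\le qt .$$

So all caps of depth $t$ have diameter $O(t^{1/q})$. By Lemma 2.2(i),

$$D(\varepsilon)=O\Big(\sup_{t\ge\varepsilon}\frac{t^{2/q}}{\varepsilon t}\Big)=O(\varepsilon^{2/q-2}).$$

Conversely, for $\varepsilon\le1$ the cap $\{x\in Q_q:x_1\le-1+\varepsilon\}$ contains a ball of radius $\varepsilon^{1/q}$ in the hyperplane $x_1=-1+\varepsilon$. Inscribing a cube gives $D(\varepsilon)\ge\lfloor\varepsilon^{2/q-2}\rfloor$. ∎

Table 1: Optimal dimension-free order of the number of evaluations for deterministic methods

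| Constraint set | Order | Precision |
|---|---|---|
| Whole space, bounded initial distance (known [7, 8]) | $\varepsilon^{-1}$ | constants |
| Half-space or orthant, bounded initial distance | $\varepsilon^{-2}$ | constants |
| $B_p$, $1\le p<2$ | $\varepsilon^{-p}$ | logarithms |
| $Q_q$, $q\ge2$ | $\varepsilon^{-(2-2/q)}$ | logarithms |

As $p$ increases to 2, the exponent of the $\ell_p$ ball rises to 2 and then drops to 1. The reason is that for $p<2$ the ball has empty interior in $\ell_2$, so its thin caps have nearly the shattering dimension of the whole ball.

## 5 Conclusion

For mappings that are monotone and Lipschitz on the whole space, the caps of a bounded closed convex set $\mathcal X\subset\ell_2$ determine the deterministic complexity exponent of problem (1). Algorithm 2.1 attains this exponent on every such set. In high dimension, a flat piece of boundary rules out any improvement of the order achieved by the classical projection methods. Curvature of the boundary, or an $\ell_p$ constraint with $p<2$, permits one.

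Three questions remain open. Our lower bounds do not cover randomized methods. At a fixed accuracy the two sides of (13) can be far apart, notably in low dimension, and we do not know whether $D^*$ can be replaced by $1+D$ up to logarithmic factors. Finally, it would be useful to have an efficient implementation of the cutting game for structured sets.
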